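\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\newtheorem{df}[Th]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Th]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{NECESSARY AND SUFFICIENT CONDITIONS FOR\\ NONDEGENERATE STRONG MINIMIZERS\\ ON PRODUCTS OF TIME SCALES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the nondegenerate strong local minimizers of class $C^1_{rd}$ of single and multiple integrals, scalar or vectorial, on any product of compact time scales. Boundary values are fixed. The integrand is twice continuously differentiable near the extremal and satisfies growth conditions of some order $p\ge1$; no convexity is assumed. The conditions are the Euler--Lagrange equation, coercivity of the second variation, and a Weierstrass condition adapted to the time scale. For single integrals the last condition is pointwise. For systems it can fail even for uniformly polyconvex integrands. We also determine when the strong growth estimate is uniform over all fine rectangular grids. For $p>1$, an exact algebraic criterion for Korn inequalities with constants independent of the time scales gives a pointwise sufficient condition for systems.
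\end{abstract}

\section{Introduction}

The calculus on time scales treats differential and difference equations by common methods \cite{BP}. Its variational theory goes back to Bohner \cite{B} and to Hilscher and Zeidan \cite{HZ1}, who studied weak minima. Double integrals were added by Bohner and Guseinov \cite{BG}.

Strong minima were introduced by Malinowska and Torres \cite{MT}. They proved the Weierstrass necessary condition for single integrals whose integrand is convex in the velocity at right-scattered points. The maximum principle of Bourdin and Tr\'elat \cite{BT} needs no convexity and gives the condition at almost every right-dense point. On $\{0\}\cup\{1/k:k\in\N\}$ those points form a null set, although weak and strong minima differ there \cite{MT}. We know of no time scale version of the other half of Weierstrass's theory, the sufficiency theorem for nonconvex problems.

In the continuous case, that theorem was extended to multiple integrals by Hestenes \cite{He}. For systems, the appropriate necessary conditions are Morrey's quasiconvexity \cite{Me} and quasiconvexity at the boundary \cite{BM}. Grabovsky and Mengesha \cite{GM} proved that strengthened forms of them, with a coercive second variation, are sufficient for $C^1$ extremals. Campos Cordero and Koumatos \cite{CK} extended this to domains with conical points. Both works assume growth of order $p\ge2$.

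Here we obtain such a theory on an arbitrary product of compact time scales. Section~\ref{sec:tsc} prepares the calculus. Section~\ref{sec:mr} shows that the classical conditions for systems are no longer sufficient (cf.\ Example~\ref{ex}) and proves the main result (cf.\ Theorem~\ref{main}). For $C^1_{rd}$ extremals, fixed boundary values and growth of order $p\ge1$, it gives conditions that are necessary for a strong minimum and whose strengthened form characterizes nondegenerate strong minima. Degenerate minima and extremals with corners are not characterized. Section~\ref{sec:un} identifies the form of the Weierstrass condition that survives every fine discretization (cf.\ Theorem~\ref{grids}) and gives, for $p>1$, a pointwise test for it (cf.\ Theorem~\ref{korn}). Section~\ref{sec:sp} treats special cases, including a sufficiency theorem without growth conditions for the problem of \cite{MT}.

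\section{Time Scales Calculus}\label{sec:tsc}

Let $\T_1,\dots,\T_n\subset\R$ be compact, with $a_j=\min\T_j<b_j=\max\T_j$. Put $\T=\prod\T_j$ and $B=\prod[a_j,b_j]$. As usual, $\sigma$ is the forward jump operator.

A \emph{cell} of $\T_j$ is either a \emph{gap} $[t,\sigma(t)]$ with $t<\sigma(t)$, or a \emph{point cell} $[t,t]$ with $t$ not isolated in $\T_j$. A cell $c=(c_1,\dots,c_n)$ of $\T$ is a product of such cells; its lower and upper corners are $c^-$ and $c^+$. Let $|c-c'|$ be the largest distance between corresponding end points. With this metric the set $\hat\T$ of cells is compact, and gaps are isolated points of $\hat\T_j$.

Almost every point of $B$ lies in exactly one cell, so functions of the cell are also functions on $B$. The delta integral is their Lebesgue integral, which we write simply as $\int$. The norm of $L^s$ is $\|\cdot\|_s$.

For a Lipschitz map $u:\T\to\R^m$ put $u^\sigma(c)=u(c^+)$. Let $D_ju(c)$ be the difference quotient of $u$ across $c_j$, or the partial derivative if $c_j$ is a point cell, the other variables being fixed at $c_l^+$. The $D_ju$ are the columns of $Du\in\R^{m\times n}$, which exists almost everywhere. This is the convention of \cite{BG}, and $Du=u^\triangle$ if $n=1$. We write $u\in C^1_{rd}$ if $Du$ has a continuous representative on $\hat\T$. For $n=1$ this is the usual class.

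A \emph{variation} is a Lipschitz map $\vf:\T\to\R^m$ that vanishes whenever some $t_j\in\{a_j,b_j\}$. Its \emph{strong norm} is $\|\vf\|_0=\sup|\vf|$. Let $V_j$ denote integration in the $j$th variable from $a_j$ to $c_j^+$. Then
\begin{equation}\label{ftc}
\vf^\sigma=V_jD_j\vf,\qquad D_j\vf\text{ has mean zero in the $j$th variable.}
\end{equation}

Fix $p\ge1$ and put $W(X)=(1+|X|^2)^{p/2}-1$. This function is comparable to $|X|^2$ for $|X|\le1$ and to $|X|^p$ for $|X|\ge1$. Let $\tr_j\vf$ be the supremum, over $t_j\in\T_j$, of the integral of $|\vf(t_j,\cdot)^\sigma|^2$ in the other variables.

\begin{Lemma}\label{est}
Let $\vf$ be a variation with $\|\vf\|_0\le1$, and let $\alpha^2=\int W(D\vf)$. Suppose that $\vf^\sigma(c)=0$ unless $c_j$ lies in a given set of measure $\ell$. Then, with $C=C(B,p)$,
\begin{gather}
\tr_j\vf\le2\int|\vf^\sigma||D\vf|\le C\bigl(\alpha\|\vf^\sigma\|_2+\alpha^2\|\vf\|_0\bigr),\label{trace}\\
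\|\vf^\sigma\|_2^2\le C\ell\alpha^2.\label{poinc}
\end{gather}
\end{Lemma}

\begin{proof}
The product rule gives $D_j|\vf|^2=2\vf^\sigma\cdot D_j\vf-(c_j^+-c_j^-)|D_j\vf|^2$, which proves the first inequality. For the second, separate the sets $|D\vf|\le1$ and $|D\vf|>1$. Finally, combine \eqref{trace} with $\|\vf^\sigma\|_2^2\le\ell\tr_j\vf$.
\end{proof}

\begin{Lemma}\label{comp}
Let $\vf_k$ be variations with $\|\vf_k\|_0\to0$ and $\alpha_k^2=\int W(D\vf_k)>0$. Along a subsequence, $\vf_k^\sigma/\alpha_k\to v$ in $L^2$. If $v\neq0$, then along a further subsequence:
\begin{itemize}
\item[(i)] $\alpha_k\to0$, and $D\vf_k/\alpha_k$ converges weakly in $L^1$ to some $Y\in L^2$;
\item[(ii)] there are variations $\zeta_N$ with $(\zeta_N^\sigma,D\zeta_N)\to(v,Y)$ in $L^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $D\vf_k=X_k'+X_k''$, where $X_k'$ is the part on which $|D\vf_k|\le1$. Divide $[a_j,b_j]$ by points of $\T_j$ into finitely many intervals, each a gap or of length at most $\eps<1$. Let $P_j$ average over these intervals in the $j$th variable. The function $w=(1-P_j)\vf_k^\sigma$ vanishes over the intervals that are gaps. Over any other interval $I$ we have $|w|\le\int_I|D_j\vf_k|$ and $|w|\le2$, and hence
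\[
|w|^2\le4\Bigl(\int_I|X_k'|\Bigr)^2+4\int_I|X_k''|.
\]
Thus $\|(1-P_1\cdots P_n)\vf_k^\sigma\|_2^2\le C\eps\alpha_k^2$. Since $P_1\cdots P_n$ has finite rank, this and \eqref{poinc} give compactness.

If $v\ne0$, then $\alpha_k=O(\|\vf_k\|_0)$. Also $\|X_k'\|_2\le C\alpha_k$ and $\|X_k''\|_1\le C\alpha_k^2$. This proves (i). By \eqref{ftc}, $v=V_jY_j$ and $Y_j$ has mean zero in the $j$th variable.

For (ii), consider $V_j$ on the $L^2$ functions of $c_j$ alone. It is compact. It is also injective: if $V_jy=0$, the primitive of $y$ vanishes on $\T_j$ by continuity and is affine on gaps. Take a singular value decomposition of its restriction to functions of mean zero. We get an orthonormal basis $y_i$ of that space such that the $V_jy_i$ are orthogonal. The kernel of $V_j$ is bounded, so the $y_i$ are bounded and their primitives are variations on $\T_j$.

Let $\Pi_N^j$ and $\tilde\Pi_N^j$ be the orthogonal projections, in the $j$th variable, onto the spans of the $V_jy_i$ and of the $y_i$ with $i\le N$. Then $\Pi_N^1\cdots\Pi_N^nv=\zeta_N^\sigma$ for a variation $\zeta_N$, and
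\[
D_j\zeta_N=\tilde\Pi^j_N\prod_{l\ne j}\Pi_N^l\,Y_j.
\]
Let $\Pi^l$ be the strong limit of $\Pi_N^l$. From $v=V_lY_l$ we get $\Pi^lv=v$. For $l\neq j$ it follows that $V_j(\Pi^lY_j-Y_j)=0$, so $\Pi^lY_j=Y_j$. This proves (ii).
\end{proof}

\section{The Weierstrass Necessary and Sufficient Conditions}\label{sec:mr}

We consider the problem
\begin{equation}\label{vp}
\text{minimize}\quad\cL[u]=\int f(c,u^\sigma(c),Du(c))
\end{equation}
among the maps $u=\bar u+\vf$, where $\bar u$ is given and $\vf$ is a variation. The integrands of \cite{BG,MT} are those that depend on $c$ through $t=c^-$.

\begin{df}
The map $\bar u$ is a \emph{strong local minimizer} if there are $\delta>0$ and $\gamma\ge0$ such that
\begin{equation}\label{growth}
\cL[\bar u+\vf]-\cL[\bar u]\ge\gamma\int W(D\vf)\qquad\text{whenever }\|\vf\|_0<\delta.
\end{equation}
It is \emph{nondegenerate} if one can take $\gamma>0$. For a \emph{weak} local minimizer one requires only the variations with $\|D\vf\|_\infty<\delta$.
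\end{df}

Polyconvexity does not make a weak minimizer strong:

\begin{Example}\label{ex}
Let $m=n=2$, $\bar u=0$ and
\[
f(P)=|P|^2+10\sqrt{1+|P|^2}+10\det P.
\]
On $[0,1]^2$ the determinant integrates to zero, so $\bar u$ is the unique global minimizer. Near $P=0$ we have $f(P)-f(0)\ge|P|^2-O(|P|^4)$, so $\bar u$ is a weak local minimizer on every $\T$.

Now let $\T_1=\T_2=\{0\}\cup\{1/k:k\in\N\}$. Put
\[
\vf\bigl(\tfrac1{k+1},\tfrac1k\bigr)=\bigl(\tfrac1k,0\bigr),\qquad
\vf\bigl(\tfrac1k,\tfrac1{k+1}\bigr)=\bigl(0,-\tfrac1k\bigr),
\]
and $\vf=0$ elsewhere. Only the cell with upper corner $(1/k,1/k)$ involves both points, so $\int\det D\vf=-k^{-2}$. Also $\int|D\vf|^2=(8+o(1))k^{-2}$ and $\int|D\vf|=O(k^{-3})$. Hence $\cL[\vf]-\cL[0]=(-2+o(1))k^{-2}$, and $\bar u$ is not a strong local minimizer.
\end{Example}

From now on $\bar u\in C^1_{rd}$, and a bar on $f$ or its derivatives means evaluation at $(c,\bar u^\sigma(c),D\bar u(c))$. We assume the following.

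\medskip\noindent
\textbf{(H)} The function $f$ is continuous, and has continuous first and second derivatives in $(x,P)$ near the set $\{(c,\bar u^\sigma(c),D\bar u(c))\}$. For some $C$ and some modulus of continuity $\omega$,
\begin{align*}
|f(c,x,P)-f(c,x,P')|&\le C(1+|P|+|P'|)^{p-1}|P-P'|,\\
|f(c,x,P)-f(c',x',P)|&\le\omega(|c-c'|+|x-x'|)(1+|P|)^p,
\end{align*}
whenever $x$ and $x'$ are within a fixed distance of $\bar u^\sigma(c)$ and $\bar u^\sigma(c')$.
\medskip

The \emph{excess function} is
\[
E_c(X)=f(c,\bar u^\sigma(c),D\bar u(c)+X)-\bar f-\bar f_P\cdot X.
\]
In $\int E(D\vf)$ the index $c$ is the variable of integration, whereas in $\int E_c(D\vf)$ it is fixed. Put $G_c(y,X)=\bar f_{xP}(y,X)+\frac12\bar f_{xx}(y,y)$. The first and second variations are
\[
\cL'[\vf]=\int\bigl(\bar f_x\cdot\vf^\sigma+\bar f_P\cdot D\vf\bigr),\qquad
\cL''[\vf]=\int\bigl(\bar f_{PP}(D\vf,D\vf)+2G(\vf^\sigma,D\vf)\bigr).
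\]

For a cell $c$, let $J=J(c)$ be the set of $j$ for which $c_j$ is a point cell. Call $c$ \emph{active} if $J\ne\emptyset$ and $c_j^+<b_j$ for all $j\notin J$. Put $\T_J=\prod_{j\in J}\T_j$. The gradient of a map on $\T_J$ is completed by zero columns.

\begin{df}\label{qc}
A continuous $g:\R^{m\times n}\to\R$ with $g(0)=0$ is \emph{quasiconvex at the active cell $c$} if for each $\eps>0$ there is $r>0$ such that
\[
\int_{\T_J}g(D\psi)\ge-\eps\int_{\T_J}W(D\psi)
\]
for every variation $\psi$ on $\T_J$ with $\|\psi\|_0\le r$ and with $\psi^\sigma=0$ on the cells at distance greater than $r$ from $c_J$.
\end{df}

Explicit forms of this condition are given in Section~\ref{sec:sp}.

\begin{Th}[Weierstrass's theorem on products of time scales]\label{main}
Let $\T$ be any product of compact time scales, let $\bar u\in C^1_{rd}$, and assume {\rm(H)} with $p\ge1$. For $\gamma\ge0$ the following are equivalent.
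\begin{itemize}
\item[(a)] For every real $\gamma'<\gamma$ there is $\delta>0$ such that \eqref{growth} holds with $\gamma'$ in place of $\gamma$.
\item[(b)] For all variations, $\cL'[\vf]=0$ and $\cL''[\vf]\ge p\gamma\int|D\vf|^2$; and $E_c-\gamma W$ is quasiconvex at $c$ for every active cell $c$.
\end{itemize}
In particular, {\rm(b)} with $\gamma=0$ is necessary for a strong local minimizer, and {\rm(b)} with some $\gamma>0$ is necessary and sufficient for a nondegenerate one.
\end{Th}

As in \cite{GM}, we split a sequence of variations into a weak part and a remainder. The remainder is controlled by an inequality of G\aa rding type, as in \cite{CK}, and the energy is split in the manner of Brezis and Lieb \cite{BL}.

We first record three consequences of (H). The first is
\begin{equation}\label{E1}
|E_c(X+Z)-E_c(X)|\le Cw(|X|+|Z|)|Z|\le\eps W(X)+C_\eps W(Z),
\end{equation}
where $w(s)=s(1+s)^{p-2}$. The function $W$ obeys the same bound. Next, given $\eps>0$, for sufficiently small $|c-c'|$ and $|y|$ we have
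\begin{gather}
|E_c(X)-E_{c'}(X)|\le\eps W(X),\label{E2}\\
\begin{split}
|f(c,\bar u^\sigma+y,D\bar u+X)-\bar f-\bar f_x\cdot y-\bar f_P\cdot X-E_c(X)-G_c(y,X)|&\\
\le\eps\bigl(|y|^2+W(X)\bigr).&
\end{split}\label{E3}
\end{gather}
For $|X|\le\eta$ with $\eta$ small, these two follow from Taylor's formula. For $|X|>\eta$ they follow from the inequalities in (H), since then $(1+|X|)^p\le C_\eta W(X)$.

Put $\cR[\vf]=\cL[\bar u+\vf]-\cL[\bar u]-\cL'[\vf]$. By \eqref{E3} and \eqref{poinc},
\begin{equation}\label{exp}
\cR[\vf]=\int E(D\vf)+\int G(\vf^\sigma,D\vf)+o\Bigl(\int W(D\vf)\Bigr)\qquad(\|\vf\|_0\to0).
\end{equation}

Call a sequence of variations $\vf_k$ \emph{null}, relative to numbers $\alpha_k>0$, if
\[
\|\vf_k\|_0\to0,\qquad\int W(D\vf_k)=O(\alpha_k^2),\qquad\|\vf_k^\sigma\|_2=o(\alpha_k).
\]
For such a sequence \eqref{trace} gives
\begin{equation}\label{null}
\tr_j\vf_k+\int|\vf_k^\sigma||D\vf_k|=o(\alpha_k^2).
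\end{equation}
Write $X_k\approx Z_k$ if $\int W(X_k-Z_k)=o(\alpha_k^2)$. If $\int W(X_k)=O(\alpha_k^2)$, then by \eqref{E1} replacing $X_k$ with $Z_k$ changes the integrals of $E$, $E_c$ and $W$ by $o(\alpha_k^2)$. By \eqref{null},
\begin{equation}\label{gap}
1_{\{c_j=I\}}D_j\vf_k\approx0\qquad\text{for each fixed gap $I$ of $\T_j$.}
\end{equation}

\begin{Lemma}\label{loc}
The function $E_c$ is quasiconvex at $c$ for every active $c$ if and only if
\begin{equation}\label{gard}
\liminf_k\alpha_k^{-2}\int E(D\vf_k)\ge0\qquad\text{for every null sequence.}
\end{equation}
\end{Lemma}

\begin{proof}
Assume quasiconvexity, and let $\vf_k$ be null. Pass to a subsequence that realizes the lower limit and along which the measures with densities $\alpha_k^{-2}W(D\vf_k)$ converge weakly$^*$ on $\hat\T$ to a measure $\lambda$. Call $\tau\in\T_j$ a \emph{cut point} if it is $a_j$, $b_j$ or an end of a gap, or if $\lambda\{c_j=[\tau,\tau]\}=0$. Cut points are dense in $\T_j$: away from the closure of the set of ends of gaps, $\T_j$ is locally an interval, and only countably many points are excluded.

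\emph{Step 1: cutting.} For a cut point $\tau$ we construct a null sequence $T_\tau\vf_k$, equal to $\vf_k$ for $t_j\le\tau$ and to zero for $t_j\ge\tau+\eta_k$, where $\eta_k\to0$, such that
\begin{equation}\label{cut}
D(T_\tau\vf_k)\approx1_{\{c_j\subset[a_j,\tau]\}}D\vf_k.
\end{equation}
Let $T_{a_j}$ be zero and $T_{b_j}$ the identity. Otherwise fix $0<\eta<b_j-\tau$. Let $\chi$ be continuous, equal to $1$ up to $\tau$, equal to $0$ from $\tau+\eta$ on, and affine in between. Only the cells with $c_j\subset[\tau,b_j]$ will contribute an error to \eqref{cut}.

Suppose that $\tau$ is the right end of a gap $I$. Put
\[
T_\tau\vf_k=\chi(t_j)\,\vf_k(\min\{t_j,\tau\},\cdot).
\]
The error in column $j$ is at most $|\vf_k(\tau,\cdot)|/\eta$, which is $\approx0$ by \eqref{null}. The other columns are $\chi^\sigma$ times their values over $I$. They are supported over a set of cells $c_j$ of measure at most $\eta$, so they contribute $O(\eta\alpha_k^2/|I|)$ to the integral of $W$.

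If $\tau$ is not the right end of a gap, put $T_\tau\vf_k=\chi(t_j)\vf_k$. The error is $\chi^\sigma D\vf_k$, plus the term $\chi^\triangle\vf_k(c_j^-,\cdot)\approx0$ in column $j$. The first term is supported on the closed set $\{c_j\subset[\tau,\tau+\eta]\}$. If $\tau$ is the left end of a gap, this set has delta measure zero for small $\eta$. Otherwise its $\lambda$-measure tends to zero with $\eta$.

In both cases \eqref{cut} holds if $\eta=\eta_k\to0$ slowly enough. The new sequence is null because $\|(T_\tau\vf_k)^\sigma\|_2^2\le(b_j-a_j)\tr_j\vf_k$.

For cut points $\tau<\tau'$, the sequence $\psi_k=(T_{\tau'}-T_\tau)\vf_k$ satisfies
\[
D\psi_k\approx1_{\{c_j\subset[\tau,\tau']\}}D\vf_k,\qquad
\psi_k^\sigma(c)=0\ \text{ unless }\ c_j\subset[\tau,\tau'+\eta_k].
\]
Its energy on any set is at most that of $\vf_k$ plus $o(\alpha_k^2)$. So the operation can be repeated in another variable with the same cut points, and this does not enlarge the support in the $j$th variable.

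\emph{Step 2: freezing.} Fix $\eps>0$. For each cell $c$ choose $r(c)>0$ so small that Definition~\ref{qc} applies if $c$ is active, and that $|c'-c|\le r(c)$ implies both \eqref{E2} and $c_j'=c_j$ for $j\notin J(c)$. Divide each $[a_j,b_j]$ by finitely many cut points into single gaps and short intervals. Up to null sets, this divides $\hat\T$ into finitely many boxes, a single gap being regarded as one cell. If the short intervals are short enough, compactness shows that each box $N$ lies within distance $r(c)/2$ of some cell $c$.

Given $N$ and $c$, apply Step 1 in each variable $j\in J(c)$, using the end points of the corresponding side of $N$. Then fix $t_j=c_j^+$ for $j\notin J(c)$. We obtain variations $\psi_k$ on $\T_J$. On the slab $\{c':c_j'=c_j\text{ for }j\notin J\}$, Step 1 and \eqref{gap} give $D\psi_k\approx1_ND\vf_k$.

If $c$ is not active, then $J$ is empty or $\psi_k=0$, so $1_ND\vf_k\approx0$. If $c$ is active, then $\psi_k$ is admissible in Definition~\ref{qc} for large $k$. With $\mu=\prod_{j\notin J}(c_j^+-c_j^-)$, we get
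\[
\int_N(E_c+\eps W)(D\vf_k)=\mu\int_{\T_J}(E_c+\eps W)(D\psi_k)+o(\alpha_k^2)\ge o(\alpha_k^2).
\]
Use \eqref{E2} and sum over the boxes. This yields $\int(E+2\eps W)(D\vf_k)\ge o(\alpha_k^2)$, and \eqref{gard} follows.

\emph{Step 3: the converse.} Suppose quasiconvexity fails at an active $c$. There are $\eps>0$ and $\psi_k$ as in Definition~\ref{qc}, with radii $r_k\to0$, such that
\[
\int_{\T_J} E_c(D\psi_k)<-\eps\alpha_k^2,\qquad\alpha_k^2=\int_{\T_J} W(D\psi_k).
\]
By \eqref{poinc}, $\psi_k$ is null on $\T_J$.

Its energy concentrates at $c_J$. Indeed, let $|c_j'-c_j|>\rho>2r_k$ for some $j\in J$. Then $\psi_k$ vanishes on the hyperplane $t_j=(c_j')^+$, so only column $j$ of $D\psi_k(c')$ can be nonzero. That column vanishes too, unless $c_j'$ is a gap whose left end is within $r_k$ of $c_j$. Such a gap is longer than $\rho/2$. There are finitely many of these, and \eqref{gap} applies to them.

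For $j\notin J$ let $\chi_j(t)=0$ for $t<c_j^+$, and $\chi_j(t)=(1-(t-c_j^+)/\eta)_+$ for $t\ge c_j^+$. Since $c_j$ is a gap and $c$ is active, $\chi_j$ is a variation on $\T_j$ for small $\eta$. Put $\vf_k=\psi_k\prod_{j\notin J}\chi_j$. The columns of $D\vf_k$ outside $J$ are bounded by $C_\eta|\psi_k^\sigma|$. Those in $J$ agree with $D\psi_k$ on the slab and have energy $O(\eta\alpha_k^2)$ off it. Let $\eta=\eta_k\to0$ slowly. Then $\vf_k$ is null, and concentration together with \eqref{E2} gives $\int E(D\vf_k)\le-\mu\eps\alpha_k^2+o(\alpha_k^2)$. So \eqref{gard} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Replacing $f$ with $f-\gamma W(P-D\bar u(c))$ preserves (H) and reduces the theorem to $\gamma=0$.

Assume (a). Testing with $s\vf$ as $s\to0$ gives $\cL'=0$ and $\cL''\ge0$. For a null sequence, the integral of $G$ in \eqref{exp} is $o(\alpha_k^2)$ by \eqref{null}. Thus \eqref{gard} holds, and Lemma~\ref{loc} gives (b).

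Assume (b), and suppose that (a) fails. Then there are $\eps_0>0$ and variations with
\begin{equation}\label{bad}
\|\vf_k\|_0\to0,\qquad\cR[\vf_k]<-\eps_0\alpha_k^2,\qquad\alpha_k^2=\int W(D\vf_k)>0.
\end{equation}
Apply Lemma~\ref{comp}. If $v=0$, the sequence is null, and \eqref{exp}, \eqref{null} and \eqref{gard} contradict \eqref{bad}.

Let $v\ne0$. Define bounded fields $H_N$ by $H_N\cdot X=\bar f_{PP}(D\zeta_N,X)+\bar f_{xP}(\zeta_N^\sigma,X)$. They form a bounded sequence in $L^2$, so
\[
\lim_N\lim_k\int H_N\cdot(D\vf_k/\alpha_k-D\zeta_N)=\lim_N\int H_N\cdot(Y-D\zeta_N)=0.
\]
Let $N=N(k)\to\infty$ slowly, and put $\psi_k=\vf_k-\alpha_k\zeta_N$. We can arrange that
\begin{equation}\label{cross}
\alpha_k(\|\zeta_N\|_0+\|D\zeta_N\|_\infty)\to0,\qquad\int H_N\cdot D\psi_k=o(\alpha_k).
\end{equation}
Then $\psi_k$ is null.

Consider
\[
S_c(X,Z)=E_c(X+Z)-E_c(X)-\bar f_{PP}(X,Z)-\tfrac12\bar f_{PP}(Z,Z).
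\]
Given $\eps>0$, Taylor's formula provides $\eta>0$ such that $|S_c|\le\eps(|X|+|Z|)|Z|$ when $|X|,|Z|\le\eta$. When $|X|>\eta\ge|Z|$, \eqref{E1} gives $|S_c|\le C_\eta|Z|W(X)$. Hence $\int S(D\psi_k,\alpha_kD\zeta_N)=o(\alpha_k^2)$.

Expand also $\int G(\vf_k^\sigma,D\vf_k)$. Every term containing $\psi_k^\sigma$ is $o(\alpha_k^2)$, by \eqref{null} and the Cauchy--Schwarz inequality. Therefore \eqref{exp} becomes
\[
\cR[\vf_k]=\int E(D\psi_k)+\tfrac12\alpha_k^2\cL''[\zeta_N]+\alpha_k\int H_N\cdot D\psi_k+o(\alpha_k^2).
\]
By \eqref{gard}, $\cL''\ge0$ and \eqref{cross}, the right side is at least $o(\alpha_k^2)$. This contradicts \eqref{bad}.
\end{proof}

\section{Conditions Independent of the Time Scale}\label{sec:un}

Call a continuous $g:\R^{m\times n}\to\R$ \emph{universally quasiconvex} if $g(0)=0$ and $\int g(D\vf)\ge0$ for every variation on every product of $n$ compact time scales. Such a $g$ is quasiconvex at every active cell. To see this, take the factors outside $J$ to be $[0,L]$, multiply $\psi$ by $\prod_{j\notin J}\min\{1,t_j,L-t_j\}$, divide by $L^{n-|J|}$ and let $L\to\infty$.

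\begin{Lemma}\label{finite}
It suffices to test universal quasiconvexity on finite grids, that is, on products of finite time scales.
\end{Lemma}

\begin{proof}
We approximate one factor $\T_j$ at a time. For $h>0$ and $\theta\in[0,1)$, keep $a_j$, $b_j$ and, for each $r\in h(\mathbb Z+\theta)\cap[a_j,b_j]$, the nearest points of $\T_j$ in $(-\infty,r]$ and in $[r,\infty)$. Let $D'\vf$ be the gradient of the restriction of $\vf$, regarded as a function on $B$. It is uniformly bounded.

If $s_j$ is inside a gap longer than $h$, then $D'\vf(s)=D\vf(s)$. For almost every $s$ with $s_j\in\T_j$, column $j$ is a difference quotient over an interval shrinking to $s_j$, so it converges to $D_j\vf(s)$. Let $r$ be the next lattice point after $s_j$. If $r\in\T_j$, the other columns are those of $D\vf$ with $s_j$ replaced by $r$. For uniformly distributed $\theta$, the shift $r-s_j$ is uniform on $[0,h]$. Continuity of translations in $L^1$, applied to $D\vf$ and $1_{\T_j}$, gives $\int_0^1\|D'\vf-D\vf\|_1\,d\theta\to0$. So $\int g(D\vf)$ is a limit of integrals $\int g(D'\vf)$.
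\end{proof}

On one finite grid, weak and strong minima coincide. The Weierstrass condition appears when the strong neighborhood is required not to shrink with the mesh.

Let $\bar u\in C^1(B)$, and let $f(t,x,P)$ satisfy (H) on the real box $B$. Consider products of time scales $\Sc\subset B$ with the same end points $a_j,b_j$, and let $h(\Sc)$ be the largest length of a gap. Define $\cL_\Sc$ and $\cR_\Sc$ using the integrand $f(c^-,x,P)$ and the restriction of $\bar u$.

\begin{Th}[mesh-independent strong growth]\label{grids}
In this setting, the following are equivalent for $\gamma\ge0$.
\begin{itemize}
\item[(a)] For every $\gamma'<\gamma$ there is $\delta>0$ such that $\cR_\Sc[\vf]\ge\gamma'\int W(D\vf)$ whenever $h(\Sc)<\delta$ and $\|\vf\|_0<\delta$.
\item[(b)] $\cL_B''[\vf]\ge p\gamma\int|\nabla\vf|^2$ for all variations on $B$, and $E_t-\gamma W$ is universally quasiconvex for every $t\in B$.
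\end{itemize}
\end{Th}

\begin{proof}
If $t\in B$ lies in the cell $c$ of $\Sc$, then $(c^-,\bar u^\sigma(c),D\bar u(c))$ tends to $(t,\bar u(t),\nabla\bar u(t))$ uniformly as $h(\Sc)\to0$. The constants in Lemma~\ref{est} do not depend on $\Sc$. Thus the proofs of \eqref{E2} and \eqref{E3} give \eqref{exp} for $\cR_\Sc$ as $h(\Sc)+\|\vf\|_0\to0$, with the functions $E_t$ and $G_t$ of the problem on $B$. As before, we may assume $\gamma=0$.

Assume (a). The choice $\Sc=B$ gives $\cL_B''\ge0$. Let $t$ be interior to $B$, and let $\psi$ be a variation on any product $\T'$. Let $\Sc_j$ agree with $t_j+\eps\T_j'$ on the convex hull of that set, and with $[a_j,b_j]$ elsewhere. Test with $\eps\psi((\cdot-t)/\eps)$, extended by zero. Dividing \eqref{exp} by $\eps^n$ and letting $\eps\to0$ gives $\int E_t(D\psi)\ge0$. Boundary points $t$ follow by continuity.

Assume (b), and suppose that \eqref{bad} holds for variations $\vf_k$ on $\Sc^k$ with $h(\Sc^k)\to0$. The proof of Theorem~\ref{main} yields a contradiction once we have \eqref{gard} and Lemma~\ref{comp} for such sequences.

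For \eqref{gard}, form the limit measure $\lambda$ of a null sequence on $B$. Divide $B$ into small boxes $N$ by hyperplanes of $\lambda$-measure zero. Put $\chi=(1-\operatorname{dist}(\cdot,N)/\eta)_+$. The product rule and \eqref{null} give $D(\chi\vf_k)\approx\chi D\vf_k$. Hence $D(\chi\vf_k)\approx1_ND\vf_k$ if $\eta=\eta_k\to0$ slowly. Apply the universal quasiconvexity of $E_t$, for one $t\in N$, to $\chi\vf_k$. Then use \eqref{E2} and sum over $N$.

For Lemma~\ref{comp}, let $P_j$ average over fixed equal subintervals $I$ of $[a_j,b_j]$. For large $k$ the same estimate holds with the integrals taken over $I$ and its neighbors. This gives compactness and (i). Moreover,
\[
\Bigl\|\vf_k^\sigma-\int_{a_j}^{s_j}D_j\vf_k\Bigr\|_1\le h(\Sc^k)\|D_j\vf_k\|_1.
\]
Together with \eqref{ftc}, this shows that $v\in H_0^1(B)$ and $Y=\nabla v$. For (ii), take smooth compactly supported $\zeta_N\to v$ in $H^1$ and restrict them to $\Sc^k$. For fixed $N$, their shifts and delta gradients converge uniformly to $\zeta_N$ and $\nabla\zeta_N$. If $N(k)\to\infty$ slowly, the second variation in the final identity of the proof of Theorem~\ref{main} is therefore $\cL_B''[\zeta_N]+o(1)$, which suffices.
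\end{proof}

Every $g\ge0$ with $g(0)=0$ is universally quasiconvex. We next determine which components of the increment a pointwise Weierstrass inequality needs to control. Let $\A:\R^{m\times n}\to\R^d$ be linear, and extend it complex linearly.

\begin{Th}[Korn's inequality on time scales]\label{korn}
For $p>1$ the following are equivalent.
\begin{itemize}
\item[(i)] There is $K$ such that $\int W(D\vf)\le K\int W(\A D\vf)$ for all variations on all products of $n$ compact time scales.
\item[(ii)] $\A(\xi\otimes z)\ne0$ for all $\xi\in\C^m\setminus\{0\}$ and all $z\in\C^n\setminus\{0\}$ with $\operatorname{Re}z_j\ge0$ for every $j$.
\end{itemize}
\end{Th}

Complex conditions of this kind are classical for inequalities without boundary conditions; see Smith \cite{Sm} and the account of Aronszajn's work in \cite{GRV}. The proof uses Rugh's complex cone \cite{Ru}, whose linear convexity is due to Dubois \cite{Du}, and the transference method \cite{CW}.

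\begin{proof}
Assume (i). Small multiples of $\vf$ give $\|D\vf\|_2^2\le K\|\A D\vf\|_2^2$. On a large uniform grid with steps $h_j$, test with the real and imaginary parts of $\xi e^{i\theta\cdot k}$, where $k$ indexes the nodes, setting the boundary values to zero. In the limit,
\[
|\xi\otimes z|^2\le K|\A(\xi\otimes z)|^2,\qquad z_j=(1-e^{-i\theta_j})/h_j.
\]
Every number with positive real part has the form of $z_j$, so (ii) follows by continuity. Now assume (ii).

\emph{Step 1: a holomorphic left inverse.} Let
\[
\Gamma=\Bigl\{s\in\C^n:\ \sum_j s_j=1,\ \operatorname{Re}(s_j\bar s_l)\ge0\text{ for all }j,l\Bigr\}.
\]
This set is compact, since $|s|\le|\sum s_j|$ on it. The coordinates of each $s\in\Gamma$ lie in a sector of opening $\pi/2$. So those of $s^2=(s_j^2)$ lie in a half-plane, and by (ii) the matrix of $\xi\mapsto\A(\xi\otimes s^2)$ is injective. Its $m\times m$ minors $\delta_I$ thus have no common zero on $\Gamma$.

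Suppose $\sum w_j=1$ and $w\notin\Gamma$, say $\operatorname{Re}(w_1\bar w_2)<0$. Take $\lambda_1=1$ and $\lambda_j=\eps$ for $j>2$, and choose $\lambda_2$ so that $\sum\lambda_jw_j=0$. For small $\eps>0$ we have $\operatorname{Re}\lambda_2>0$. For $s\in\Gamma$, the numbers $\lambda_js_j$ then lie in a sector of opening less than $\pi$ and are not all zero. So the form $\sum\lambda_js_j$ vanishes at $w$ and nowhere on $\Gamma$.

Let $\mathcal A$ be the closure in $C(\Gamma)$ of the quotients of polynomials whose denominators do not vanish on $\Gamma$. A character of $\mathcal A$ acts on polynomials as evaluation at some $w$ with $\sum w_j=1$. We must have $w\in\Gamma$, since otherwise the character would annihilate the invertible form just constructed. Hence the $\delta_I$ lie in no maximal ideal. By approximation, there are such quotients $r_I$ with $\sum r_I\delta_I\ne0$ on $\Gamma$. Cramer's rule now gives a matrix $R(s)$, holomorphic near $\Gamma$, with $R(s)\A(\xi\otimes s^2)=\xi$.

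Let $\Sigma=\{z\ne0:|\arg z|<\theta\}$, where $\pi/2<\theta<\pi$. For $z\in\Sigma^n$ put $s_j=\sqrt{z_j}/\sum_l\sqrt{z_l}$. By homogeneity and compactness, these points $s$ lie in any prescribed neighborhood of $\Gamma$ if $\theta$ is close to $\pi/2$. Then $M(z)y=(R(s)y)\otimes s^2$ is bounded and holomorphic on $\Sigma^n$, and
\begin{equation}\label{inv}
M(z)\A(\xi\otimes z)=\xi\otimes z.
\end{equation}

\emph{Step 2: a multiplier.} For $0<\eps<1$ put
\[
M_\eps(z)=M(z_1+\eps,\dots,z_n+\eps)\prod_j(1+\eps z_j)^{-2}.
\]
On the set where all $\operatorname{Re}z_j>-\eps$, this function is holomorphic and bounded by $C_\eps\prod(1+|z_j|)^{-2}$. Fourier inversion and a shift of contours give
\[
M_\eps(z)=\int_{[0,\infty)^n}k(y)e^{-y\cdot z}\,dy
\]
near the product of closed right half-planes, with an exponentially decaying kernel $k$.

The functions $M_\eps$ are bounded on $\Sigma^n$ uniformly in $\eps$. Cauchy's estimates give $|\nu^\beta\partial_\nu^\beta M_\eps(i\nu)|\le C$ for $\beta\in\{0,1\}^n$ and $\nu\in(\R\setminus\{0\})^n$. By the Marcinkiewicz theorem \cite[Ch.~IV, \S6]{St}, a function with these bounds is a Fourier multiplier on $L^s(\R^n)$, $1<s<\infty$, with norm depending only on $C,n,s$. So convolution with $k$ has norm at most a constant $C_s$ independent of $\eps$.

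\emph{Step 3: transfer to a grid.} By Lemma~\ref{finite} we may assume that $\T$ is finite. Number the gaps of $\T_j$ cyclically, let $h_i$ be their lengths, and put $(A_jv)_i=(v_i-v_{i-1})/h_i$. Variations vanish at both ends, so $D_j\vf=A_j\vf^\sigma$. The matrix $-A_j$ generates the Markov chain that jumps from $i$ to $i-1$ at rate $1/h_i$. The weights $h_i$ are invariant for this chain.

Normalize the delta measure to a probability. Take independent stationary chains $Z_j$, and put $Z(y)=(Z_1(y_1),\dots,Z_n(y_n))$. For a function $F$ of the cell,
\[
(e^{-y\cdot A}F)(Z(0))=\mathbb E[F(Z(y))\mid Z(0)].
\]
Let $k_L=k1_{[0,L]^n}$. Jensen's inequality and stationarity give, for every $x\in[0,\infty)^n$,
\[
\Bigl\|\int k_L(y)e^{-y\cdot A}F\,dy\Bigr\|_s^s\le\mathbb E\Bigl|\int k_L(y)F(Z(x+y))\,dy\Bigr|^s.
\]
Average over $x\in[0,L']^n$ and apply Step 2 to $F\circ Z$ restricted to $[0,L+L']^n$. The result is at most $(C_s+\|k-k_L\|_1)^s(1+L/L')^n\|F\|_s^s$. Let $L'\to\infty$ and then $L\to\infty$. We obtain $\|M_\eps(A)F\|_s\le C_s\|F\|_s$.

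Choose $1<s<\min\{2,p\}$ and $s'>\max\{2,p\}$. Splitting $F$ at height $t$ gives
\[
\operatorname{meas}\{|M_\eps(A)F|>t\}\le C\int\min\{(|F|/t)^s,(|F|/t)^{s'}\}.
\]
Integration against $dW(t)$ yields $\int W(M_\eps(A)F)\le K\int W(F)$, with $K$ independent of $\eps$ and of the grid.

Finally, let $D^\eps\vf$ have columns $(A_j+\eps)\vf^\sigma$. The $A_j$ commute and have spectra in the closed right half-plane. By \eqref{inv},
\[
M_\eps(A)\,\A D^\eps\vf=\prod_j(1+\eps A_j)^{-2}D^\eps\vf.
\]
Take $F=\A D^\eps\vf$ and let $\eps\to0$ to get (i).
\end{proof}

\begin{Cor}\label{point}
Assume {\rm(H)} with $p>1$. Let $\A$ satisfy Theorem~\ref{korn}{\rm(ii)}, and let $K$ be the resulting constant. Suppose that $\bar u\in C^1_{rd}$, that $\cL'=0$, and that for some $\gamma>0$
\[
\cL''[\vf]\ge\gamma\int|D\vf|^2,\qquad E_c(X)\ge\gamma W(\A X)-\frac{\gamma}{2K}W(X)
\]
for all variations $\vf$, active cells $c$ and matrices $X$. Then $\bar u$ is a nondegenerate strong local minimizer.
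\end{Cor}

\begin{proof}
By Theorem~\ref{korn}, $E_c-\frac\gamma{2K}W$ is universally quasiconvex. Apply Theorem~\ref{main}.
\end{proof}

\begin{Remark}
For $m=n$, the symmetric part $\A X=\frac12(X+X^T)$ satisfies (ii), because $|\A(\xi\otimes z)|^2\ge\frac12|\xi|^2|z|^2$. Thus Corollary~\ref{point} allows the excess to be negative on all nonzero skew matrices. The trace-free symmetric part in the plane violates (ii), at $\xi=(1,-i)$ and $z=(1,i)$, although it satisfies Korn's inequality on a real square with zero boundary values.
\end{Remark}

\section{Special Cases}\label{sec:sp}

Below, $g$ stands for $E_c-\gamma W$.

\medskip
Let $n=1$. The active cells are the nonisolated points $t$ of $\T$. At a left-dense, right-scattered point, $D\bar u([t,t])=\bar u^\triangle(t-)$. Here $g$ is quasiconvex at $[t,t]$ if and only if $g\ge0$. Indeed, arbitrarily close to $t$ there are two adjacent intervals with end points in $\T$ whose lengths have an arbitrarily small ratio $\theta$. Let $\psi$ have slope $X$ on the shorter and $-\theta X$ on the longer. Then
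\[
(g+\eps W)(X)+\theta^{-1}(g+\eps W)(-\theta X)\ge0,
\]
and we let $\theta\to0$ and $\eps\to0$. The converse is immediate. So for single integrals the third condition of Theorem~\ref{main}(b) reads
\[
E_{[t,t]}(X)\ge\gamma W(X)\qquad\text{for all $X$ and all nonisolated }t\in\T.
\]
If the Weierstrass inequality is assumed near the extremal, as in the classical theorem, no growth condition is needed.

\begin{Cor}
Let $n=1$. Let $f$ be continuous, with continuous first and second derivatives in $(x,P)$. Let $\bar u\in C^1_{rd}$ satisfy $\cL'=0$ and $\cL''[\vf]\ge\gamma\int|\vf^\triangle|^2$ for some $\gamma>0$. Suppose that, for all $(c,x,P)$ near the set $\{(c,\bar u^\sigma(c),D\bar u(c)):c\text{ a point cell}\}$, the matrix $f_{PP}$ is positive definite and
\[
f(c,x,Q)\ge f(c,x,P)+f_P(c,x,P)\cdot(Q-P)\qquad\text{for all }Q.
\]
Then $\bar u$ is a strict strong local minimizer.
\end{Cor}

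\begin{proof}
By compactness, there are $\eta>0$ and a finite set $F$ of gaps with the following property. If $c\notin F$, $|x-\bar u^\sigma(c)|\le\eta$ and $|P-D\bar u(c)|\le\eta$, then the displayed inequality holds and $f_{PP}\ge\eta\,\mathrm{Id}$. For such $c$ and $x$ put
\[
\tilde f(c,x,Q)=\max_{|P-D\bar u(c)|\le\eta}\{f(c,x,P)+f_P(c,x,P)\cdot(Q-P)\}.
\]
This is a convex minorant of $f$, equal to $f$ for $|Q-D\bar u(c)|\le\eta$. For $c\in F$, let $\tilde f$ be $f$ with $Q$ replaced by its projection onto that ball.

Then $\tilde f$ satisfies (H) with $p=1$. By convexity, its excess at point cells is at least a fixed positive multiple of $W$. Theorem~\ref{main} therefore applies to $\tilde f$. Small $\|\vf\|_0$ forces $|D\vf|\le\eta$ on $F$, so the new functional is at most $\cL$ near $\bar u$, with equality at $\bar u$.
\end{proof}

The coercivity required here is characterized by Hilscher and Zeidan \cite{HZ2}.

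\medskip
Let $\T=B$ be a real box. By scaling, Definition~\ref{qc} becomes Morrey's inequality $\int g(\nabla\psi)\ge0$ for compactly supported Lipschitz $\psi$. Theorem~\ref{main} then gives the sufficiency theorem of \cite{GM,CK} for a box with Dirichlet data, under (H), and also covers $1\le p<2$.

\medskip
Let each $\T_j$ be a finite union of intervals and points. For $j\in J(c)$ put $I_j=(-\infty,0]$ if the point $c_j$ is right-scattered, and $I_j=\R$ otherwise. Test functions need not vanish at a right-scattered $c_j$. By Lemma~\ref{est}, the gap that follows it contributes only $o(\int W(D\psi))$ as $r\to0$. After scaling and translation, the condition is
\[
\int_{\prod_{j\in J}I_j}g(\nabla\psi)\ge0
\]
for all compactly supported Lipschitz $\psi$, with no boundary condition. Thus quasiconvexity at the boundary \cite{BM} is required inside the domain, even though the boundary values are fixed.

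\medskip
Finally, let $\T_j=\{0\}\cup\{q^{-k}:k\ge0\}$ for all $j$, with $q>1$. A variation can be set to zero where some $t_j<q^{-L}$, and its gradient stays bounded as $L\to\infty$. Scaling by powers of $q$ then shows that the condition at an active cell is
\[
\sum_{t\in(q^{\mathbb Z})^J}\Bigl(\prod_{j\in J}t_j\Bigr)\,g\bigl(D\psi([t,qt])\bigr)\ge0
\]
for all finitely supported $\psi$ on $(q^{\mathbb Z})^J$. This is the Weierstrass condition for multiple integrals in the $q$-calculus.

\end{document}
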